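# Near-Optimality of Exponential Twisting Among Normal Changes of Measure for Delta-Gamma Value-at-Risk

Claude

*Autonomous unpublished manuscript*

This paper compares exponential twisting with all other normal importance sampling distributions for estimating the probability that a quadratic ("delta-gamma") function of normal risk factors exceeds a threshold above its mean. For every such portfolio and threshold, in any dimension, twisting uniquely minimizes the largest likelihood ratio on the loss event. Its second moment is within an absolute constant factor, at most 44, of the smallest attainable with any mean vector and covariance matrix. The proof rests on a lower bound, with a sharp constant, derived from the Gaussian isoperimetric inequality. For a fixed portfolio with a positive eigenvalue, the factor tends to $\sqrt2$ as the threshold grows, or to 1 if the portfolio is delta hedged along its leading eigenvectors. The exact limit is also found for sequences of portfolios in which no single eigenvalue dominates.

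(*Value-at-Risk*; *Monte Carlo*; *Importance Sampling*; *Exponential Twisting*; *Quadratic Forms*; *Gaussian Isoperimetry*)

## 1. Introduction

Estimating value-at-risk (VAR) by simulation requires estimates of small loss probabilities $P\{L>x\}$. Glasserman, Heidelberger and Shahabuddin (2000), hereafter GHS, approximate the loss $L$ by a quadratic function of $m$ normal risk factors and use the approximation to choose an importance sampling (IS) distribution. In their Equation (4) they write down the likelihood ratio for an arbitrary new mean and covariance matrix, a family with $m(m+3)/2$ parameters. They then confine attention to a one-parameter curve in this family, the exponential twists of the quadratic, and prove asymptotic optimality when the approximation is exact.

We ask how much this restriction costs. Asymptotic optimality does not answer the question, because it ignores polynomial factors and dependence on the dimension, both of which can matter (Bai et al. 2023). There is room for improvement: if the quadratic has a positive eigenvalue, the relative second moment of the twisted estimator grows like $x^{3/4}$ or $x$. Moreover, for other events the extra parameters can be decisive. If the event is a very short interval, a narrow normal density beats every mean shift by an arbitrarily large factor.

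We show that this never happens for the tail of a quadratic. At any threshold above the mean, no normal distribution improves on the second moment of the GHS estimator by more than an absolute constant. There are no conditions on the dimension, the signs of the eigenvalues, or the number of most likely loss scenarios. We also compute the exact limiting improvement for large thresholds, when there is a positive eigenvalue, and for many risk factors.

Optimality of twisting on the logarithmic scale is classical (Bucklew et al. 1990, Sadowsky 1996). On a finer scale, Fuh et al. (2013) optimize the twisting parameter. Fuh and Wang (2017) optimize means and covariances together, giving convexity, first-order conditions and simulated gains. Beh and Morio (2026) note that a normal proposal must keep at least half the original variance along unbounded directions of the event, and they find the best normal proposal at that boundary in examples. Li et al. (2026) give sharp small-noise asymptotics for a mean shift. They and Wang et al. (2026) obtain bounded relative error, on a high-probability event, from non-normal proposals built around a unique most likely point. We know of no earlier result that bounds the gain from all normal proposals uniformly over quadratic losses.

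In §2 we set up the problem and state the nonasymptotic bounds. Exact limits are given in §3 and evaluated in §4. We summarize in §5. All proofs are in the Appendix.

## 2. Normal Changes of Measure for Value-at-Risk

### 2.1. The Delta-Gamma Model

Throughout, the loss is exactly quadratic. After diagonalizing and absorbing a constant into $x$, it is

$$Q=b^\top Z+Z^\top\Lambda Z,\qquad \Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_m),$$

where $Z$ has the standard normal density $\phi$ on $\mathbb R^m$. We always assume

$$EQ<x<\sup Q,$$

and we write $p=P\{Q>x\}$. Let $\mathcal N$ be the class of all nonsingular normal densities. The IS estimator based on $g\in\mathcal N$ has moments

$$m_\alpha(g)=\int_{Q>x}\phi^\alpha g^{1-\alpha}\,dz,\qquad\alpha\ge1,$$

so that $m_1(g)=p$.

If $2\theta\lambda_i<1$ for all $i$, then

$$\psi(\theta)=\log Ee^{\theta Q}=\frac12\sum_{i=1}^m\left(\frac{\theta^2b_i^2}{1-2\theta\lambda_i}-\log(1-2\theta\lambda_i)\right).\tag{1}$$

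The twisted density $g_\theta=e^{\theta Q-\psi(\theta)}\phi$ is normal, with covariance $B=(I-2\theta\Lambda)^{-1}$ and mean $\theta Bb$. GHS use the root $\theta_x>0$ of $\psi'(\theta)=x$. Our object of study is the *gain*

$$G=\frac{m_2(g_{\theta_x})}{\inf_{g\in\mathcal N}m_2(g)}\ge1 .$$

It helps to standardize the twisted distribution. With $\theta=\theta_x$, write $Z=\theta Bb+B^{1/2}W$, so that $W$ is standard normal under $g_{\theta_x}$. Then

$$T\equiv\theta_x(Q-x)=\beta^\top W+\tfrac12\,(W^\top AW-\operatorname{tr}A),\qquad A=B-I\succ-I,\quad\beta=\theta_xB^{3/2}b.\tag{2}$$

Define

$$J(x)=\theta_xx-\psi(\theta_x),\qquad s_x^2=\theta_x^2\psi''(\theta_x)=|\beta|^2+\tfrac12\operatorname{tr}A^2,\qquad w_x=|\beta|^2/s_x^2 .$$

The likelihood ratio of the twist is $e^{-J(x)-T}$. Thus $s_x^2$ is the variance of the log likelihood ratio under the twist, and $w_x\in[0,1]$ is the share of that variance due to the linear term. We call $w_x$ the *delta share*.

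### 2.2. The Largest Likelihood Ratio

GHS choose $\theta_x$ to minimize an upper bound on the likelihood ratio over the twists. The same density solves this problem over all of $\mathcal N$.

THEOREM 1. *For every $g\in\mathcal N$,*

$$\sup_{Q>x}\ \phi/g\ \ge\ e^{-J(x)},$$

*with equality if and only if $g=g_{\theta_x}$.*

Equivalently, the twist is the best normal proposal for rejection sampling from the law of $Z$ given $Q>x$, and it needs $e^{-J(x)}/p$ trials per sample on average. Botev (2017) uses this minimax criterion for linear constraints. Theorem 1 is a short consequence of the S-lemma, which Vandenberghe et al. (2007) use in a similar way for Chebyshev bounds.

### 2.3. The Second Moment

Theorem 1 does not control the second moment, since a proposal may have a large likelihood ratio on a set of negligible mass. The next result does. Write $D(f\|g)=\int f\log(f/g)$.

THEOREM 2. *For every $g\in\mathcal N$ and $\alpha\ge1$,*

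$$m_\alpha(g)\ \ge\ \int_x^{\sup Q}\frac{\exp\{-\alpha J(t)+(\alpha-1)D(g_{\theta_t}\|g)\}}{\sqrt{2\pi e\,(2-w_t)\,\psi''(\theta_t)}}\,dt.\tag{3}$$

*Consequently,*

$$m_\alpha(g)\ \ge\ \frac{e^{-\alpha J(x)}}{2\sqrt{\pi e}\,\big(\sqrt{\alpha^2s_x^2+2\alpha}+\sqrt2\big)}.\tag{4}$$

The constant $2\pi e$ cannot be improved. If $\alpha=2$, $m=1$, $Q=Z$, and $g$ is the $N(\eta,\frac12)$ density with $\eta>0$, then both sides of (3) equal $(4\pi)^{-1/2}\int_x^\infty e^{-t^2+(t-\eta)^2}dt$. Dropping the entropy term from (3) leaves a one-dimensional integral that bounds all normal proposals for a given portfolio.

The idea of the proof is as follows. The integrand $\phi^\alpha g^{1-\alpha}$ is the exponential of a quadratic, and multiplying it by $e^{\tau(Q-t)}$ does not change it on the surface $\{Q=t\}$. For a suitable $\tau$, the product is proportional to a normal density that this surface cuts exactly in half. The isoperimetric inequality then bounds the surface integral from below.

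A matching upper bound gives our main result.

THEOREM 3. *For every $m$, $b$, $\Lambda$ and $x\in(EQ,\sup Q)$,*

$$\frac1{44}\,p\,e^{-J(x)}\ \le\ \inf_{g\in\mathcal N}m_2(g)\ \le\ m_2(g_{\theta_x})\ \le\ p\,e^{-J(x)}.\tag{5}$$

*In particular, $G\le44$. Moreover,*

$$\frac{1+s_x}{4}\ \le\ \frac{e^{-J(x)}}{p}\ \le\ 17\,(1+s_x).\tag{6}$$

Thus the best relative second moment $m_2(g)/p^2$ in $\mathcal N$, that of the twist, and the cost of rejection sampling are all of order $1+s_x$. A family of problems admits normal proposals with bounded relative error if and only if $s_x$ is bounded, and in that case the twist is such a proposal. The comparison also holds for variances.

COROLLARY 1. *There is an absolute constant $C$ such that $m_2(g_{\theta_x})-p^2\le C\,(m_2(g)-p^2)$ for every $g\in\mathcal N$.*

## 3. From Bounds to Limits

### 3.1. No Dominant Eigenvalue

Consider a sequence of problems $(Q,x)$, in which the dimension may vary, such that

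$$\|A\|/s_x\to0,\qquad w_x\to w,\qquad s_x\to\bar s\in(0,\infty].\tag{7}$$

Here $\|\cdot\|$ is the operator norm. Let $\varphi_{\mu,v}$ be the $N(\mu,v)$ density. For $|r|<1$ and $\mu\in\mathbb R$, put $v_r=1-w+w/(1-r)$, which exceeds $\frac12$, and

$$H(r,\mu)=\frac{e^{\mu^2/(2v_r-1)}}{\sqrt{1-r^2}}\,\kappa(\mu,v_r),\qquad\kappa(\mu,v)=\int_0^\infty2e^{-2u}\varphi_{\mu,v}(u/\bar s)\,du .$$

We read $u/\bar s$ as 0 if $\bar s=\infty$.

THEOREM 4. *Under (7), $G\to H(0,0)/\inf_{r,\mu}H(r,\mu)$. If $\bar s=\infty$, this limit equals*

$$\frac{2-w}{2\sqrt{1-w}}\quad\text{for }0\le w\le\tfrac23,\qquad\qquad\sqrt{2w}\quad\text{for }\tfrac23\le w\le1.\tag{8}$$

The proof shows that two parameters suffice to approach the optimum. One takes a twist and multiplies its variance in the single direction $\beta$ by approximately $1/(1+r)$. When $\bar s=\infty$, the best multiplier is $2(1-w)/(2-w)$ until it reaches $\frac12$ at $w=\frac23$, and it stays at $\frac12$ for larger $w$. This barrier remains even when the loss event is a bounded ellipsoid, for which every normal proposal has finite variance.

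### 3.2. Large Loss Threshold

THEOREM 5. *Fix $Q$ with $\lambda_1>0$ and let $x\to\infty$.*

*(a) If $b_i\ne0$ for some $i$ with $\lambda_i=\lambda_1$, then $G\to\sqrt2$, and $\inf_{\mathcal N}m_2(g)/p^2$ is of exact order $x^{3/4}$.*

*(b) Otherwise $G\to1$, and $\inf_{\mathcal N}m_2(g)/p^2$ is of exact order $x$.*

Part (b) includes every delta-hedged portfolio with $\lambda_1>0$. GHS observed that their method was less effective on delta-hedged portfolios with positive eigenvalues. For quadratic losses and large thresholds, Theorem 5 shows that such a deterioration is shared by all normal proposals.

### 3.3. Large Number of Risk Factors

GHS also let $m\to\infty$ with $x=\psi'(0)+y\sqrt{\psi''(0)}$ for a fixed $y>0$. Under a Liapounov condition they prove $p\to\bar\Phi(y)$ and $m_2(g_{\theta_x})\to e^{y^2}\bar\Phi(2y)$, where $\bar\Phi$ is the standard normal tail. Their condition implies the first hypothesis below.

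THEOREM 6. *With $x$ as above, suppose $\max_i\lambda_i^2/\psi''(0)\to0$ and $|b|^2/\psi''(0)\to w$. Then*

$$\inf_{g\in\mathcal N}m_2(g)\ \to\ \inf_{|r|<1,\ \eta\in\mathbb R}\ \frac{e^{(2v_r-1)\eta^2}}{\sqrt{1-r^2}}\ \bar\Phi\!\left(\frac{y+(2v_r-1)\eta}{\sqrt{v_r}}\right).\tag{9}$$

## 4. Numerical Results

We evaluate (9) at the two extreme delta shares. If $w=0$, then $v_r=1$ and $r=0$ is optimal, so retuning $\theta$ is all that can be done.

If $w=1$, the expression in (9) is the second moment of $N(\eta,1/(1+r))$ for the half-line $(y,\infty)$. Let $g^*$ be the $N(\eta^*,\frac12)$ density, where $\eta^*=(y+\sqrt{y^2+2})/2$. On the half-line, $\phi^2/g^*$ is proportional to a shifted exponential density with mean $\eta^*$ and variance at most $\frac12$. Among normal densities with variance at least $\frac12$, $g^*$ therefore has the largest expected logarithm under that law. By Jensen's inequality it has the smallest second moment, so (9) equals $e^{1-\eta^{*2}}/(4\eta^*\sqrt\pi)$.

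**Table 1. Limiting Variance Ratios $(p-p^2)/(m_2-p^2)$ as $m\to\infty$**

| Proposal | $y=1$ | $y=2$ | $y=3$ |
|---|---|---|---|
| Twist $\theta_x$, any $w$ | 3.6 | 18.3 | 218 |
| Best normal, $w=0$ | 4.1 | 19.0 | 222 |
| Best normal, $w=1$ | 7.3 | 31.6 | 352 |

*Note.* The entries are computed from the formulas, not simulated.

At $y=2$ and $y=3$, which bracket the usual VAR level of 1%, optimizing every parameter improves the variance ratio by less than 4% when $w=0$ and by a factor of about 1.6 to 1.7 when $w=1$.

## 5. Summary

For a quadratic loss and any threshold above its mean, the one-parameter change of measure of GHS is exactly minimax among normal proposals, and its second moment and variance are optimal up to absolute constants. Larger improvements require another device, such as stratification or a non-normal proposal.

We have not determined the best uniform bound on $G$. It is at most 44, and the half-line with $y\downarrow0$ shows that it is at least $\sqrt{2\pi/e}\approx1.52$. Our comparisons also assume that the loss is exactly quadratic. For a general loss, the lower bounds of Theorem 2 still apply whenever the loss event contains $\{Q>x\}$.

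## Appendix A. Proofs

A *quadratic* is a polynomial of degree at most two. Expectations of functions of $W$ are standard normal expectations unless stated otherwise. We write sd for standard deviation and $dS$ for surface measure, and we abbreviate $s=s_x$. Four known results are used.

- **S-lemma** (see Pólik and Terlaky 2007). If $F$ and $T$ are quadratics, $T>0$ somewhere, and $F\ge0$ on $\{T\ge0\}$, then $F\ge\theta T$ everywhere for some $\theta\ge0$.
- **Finsler's lemma** (Finsler 1937). If $K$ and $A$ are symmetric and $v^\top Kv>0$ for all $v\ne0$ with $v^\top Av=0$, then $K-\tau A\succ0$ for some real $\tau$.
- **Gaussian isoperimetry** (Borell 1975, Sudakov and Tsirelson 1978; for this form see Cianchi et al. 2011). An open set with smooth boundary $\Gamma$ and standard normal probability $\frac12$ has $\int_\Gamma\phi\,dS\ge(2\pi)^{-1/2}$. By an affine change of variables, if the set has probability $\frac12$ under a normal density $h$ whose inverse covariance has least eigenvalue $k_1$, then $\int_\Gamma h\,dS\ge\sqrt{k_1/(2\pi)}$.
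- **Prékopa's theorem** (Prékopa 1973). Marginals of log-concave functions are log-concave.

**Proof of Theorem 1.** Suppose $\phi\le cg$ on $\{Q>x\}$. A local maximum of a quadratic is global, and $x<\sup Q$, so the closure of this set is $\{Q\ge x\}$. The S-lemma gives $\theta\ge0$ such that $cg\ge e^{\theta(Q-x)}\phi$ everywhere. Integrating,

$$c\ge e^{\psi(\theta)-\theta x}\ge e^{-J(x)}.$$

Equality forces $\theta=\theta_x$ and $g=g_{\theta_x}$, and this density attains the bound. □

We next record a Gaussian integral. Let $V$ be a quadratic such that $K=I-\nabla^2V$ has eigenvalues $0<k_1\le\dots\le k_m$, and let $\rho=\nabla V(0)$. Then

$$\log Ee^{V-EV}=\tfrac12\sum_i(k_i-1-\log k_i)+\tfrac12\rho^\top K^{-1}\rho.\tag{A1}$$

Let $\Delta(V)\ge0$ be the right side of (A1) with $k_1-1-\log k_1$ replaced by $k_1$. Thus

$$\sqrt{ek_1}\,Ee^V=e^{EV+\Delta(V)}.\tag{A2}$$

We claim that

$$\operatorname{sd}V\le1+3\min\{\Delta(V),\ \log Ee^{V-EV}\}.\tag{A3}$$

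To see this, let $\delta$ be either quantity in the minimum. Since $k-1-\log k\ge k/2-1$, every $k_i$ is at most $\bar k=2+4\delta$. For $0<k\le\bar k$ we have both $(k-1)^2\le2\bar k(k-1-\log k)$ and $(k-1)^2\le1+2\bar kk$. Hence

$$\operatorname{Var}V=|\rho|^2+\tfrac12\sum_i(k_i-1)^2\le2\bar k\delta+\tfrac12\le(1+3\delta)^2.$$

For $T$ as in (2), let $d=E|\nabla T|^2=|\beta|^2+\operatorname{tr}A^2=(2-w_x)s^2$. A quadratic has at most one critical value. For any other value $t$ and any quadratic $R$, define

$$S_t(R)=\int_{T=t}\frac{e^R\phi}{|\nabla T|}\,dS .$$

LEMMA 1. *Suppose $E[e^{R-\alpha T};\,T>t_0]<\infty$ for some real $\alpha$ and some $t_0<\sup T$. Let $t\in(\inf T,\sup T)$ be noncritical and let $\varepsilon>0$. Then there is a real $\tau$ such that*

$$V=R+\tau(T-t)-\frac{|\nabla T|^2}{2d}-\frac{\varepsilon|W|^2}{m}\tag{A4}$$

*satisfies $\nabla^2V\prec I$ and*

$$S_t(R)\ge\frac{\exp\{ER-\tau t+\Delta(V)-\varepsilon\}}{\sqrt{2\pi e\,d}}.\tag{A5}$$

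*Proof.* We first show that $v^\top(I-\nabla^2R)v\ge0$ whenever $v^\top Av=0$. If not, the quadratic part of $\log(e^{R-\alpha T}\phi)$ is positive at some such $v$.

- If $Av\ne0$, perturb $v$ slightly in the direction $Av$, so that this remains true and $v^\top Av>0$.
- If $Av=0$, choose the sign of $v$ so that $\beta^\top v\ge0$.

In either case, take a small ball in $\{T>t_0\}$. Its translates by $uv$ lie in $\{T>t_0\}$ for all large $u$, and $e^{R-\alpha T}\phi\to\infty$ uniformly on them. This contradicts the hypothesis.

By Finsler's lemma, the set of $\tau$ for which $\nabla^2V\prec I$ is now a nonempty open interval. It is exactly the set on which $Ee^V<\infty$. On this interval the functions

$$F_+(\tau)=E[e^V;\,T>t],\qquad F_-(\tau)=E[e^V;\,T<t]$$

are positive and continuous, with $F_+$ increasing and $F_-$ decreasing. At the right endpoint $F_+\to\infty$. This follows from Fatou's lemma applied to $F_++F_-$ if the endpoint is finite, and from monotone convergence otherwise. Similarly, $F_-\to\infty$ at the left endpoint. We may therefore choose $\tau$ with $F_+(\tau)=F_-(\tau)$.

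For this $\tau$, the normal density $e^V\phi/Ee^V$ gives $\{T>t\}$ probability $\frac12$. By isoperimetry,

$$\int_{T=t}e^V\phi\,dS\ge\sqrt{k_1/(2\pi)}\ Ee^V .$$

On $\{T=t\}$, the inequality $e^{u^2/2}\ge\sqrt e\,u$ gives $e^R\ge e^V\sqrt{e/d}\,|\nabla T|$. With (A2), this yields

$$S_t(R)\ge(2\pi d)^{-1/2}e^{EV+\Delta(V)}.$$

Finally, $EV=ER-\tau t-\frac12-\varepsilon$. □

**Proof of Theorem 2.** We may assume $m_\alpha(g)<\infty$. By the coarea formula,

$$m_\alpha(g)=\int_x^{\sup Q}\left(\int_{Q=t}\frac{\phi^\alpha g^{1-\alpha}}{|\nabla Q|}\,dS\right)dt.$$

Fix a noncritical $t$. Use the coordinates (2) with $t$ in place of $x$, and put $R=(\alpha-1)\log(g_{\theta_t}/g)$, so that $ER=(\alpha-1)D(g_{\theta_t}\|g)$. On $\{Q=t\}$ we have $\phi=e^{-J(t)}g_{\theta_t}$, so the inner integral equals $e^{-\alpha J(t)}\theta_tS_0(R)$. Finiteness of $m_\alpha(g)$ is the hypothesis of Lemma 1 with $t_0=\theta_t(x-t)$. Apply the lemma at level 0, drop $\Delta(V)$, and let $\varepsilon\to0$. This gives (3).

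For (4), substitute $u=J(t)-J(x)$, so that $du=\theta_t\,dt$. The variable $u$ ranges over $(0,\infty)$ because $Q$ has no atom at its supremum. Writing $s(u)=s_t$, we obtain

$$m_\alpha(g)\ge\frac{e^{-\alpha J(x)}}{2\sqrt{\pi e}}\int_0^\infty\frac{\exp\{-\alpha u+(\alpha-1)D(g_{\theta_t}\|g)\}}{s(u)}\,du.\tag{A6}$$

At level $t$ we have $\|A\|\le s_t\sqrt{2(1-w_t)}$, so the third cumulant of $T$ satisfies

$$\theta_t^3\psi'''(\theta_t)=\operatorname{tr}A^3+3\beta^\top A\beta\le\sqrt{2(1-w_t)}\,(2+w_t)\,s_t^3\le2\sqrt2\,s_t^3.$$

Since $du/d\theta=\theta\psi''$, it follows that $(s^2)'(u)=2+\theta\psi'''/\psi''\le2+2\sqrt2\,s(u)$. That is, $s'\le1/s+\sqrt2$. Hence $s(u)-\sqrt{s_x^2+2u}$ has derivative at most $\sqrt2$ wherever it is positive, and

$$s(u)\le\sqrt{s_x^2+2u}+\sqrt2\,u.\tag{A7}$$

The reciprocal of the right side is convex in $u$. Drop the entropy term in (A6) and apply Jensen's inequality for the exponential density $\alpha e^{-\alpha u}$. This gives (4). □

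LEMMA 2. *Let $Y$ be a nonconstant quadratic in $W$ with $\nabla^2Y\succeq-\ell I$, where $\ell>0$. Let $\xi$ be an independent standard exponential variable. Then $Y-\ell\xi$ has a log-concave distribution function $F$, with continuous density*

$$f(t)=\ell^{-1}E[e^{-(Y-t)/\ell};\,Y>t].$$

*Proof.* Conditioning on $W$ gives the formula for $f$, which is continuous because $Y$ has no atoms. It also gives

$$F(t)=\int\min\{\phi(z),\ e^{(t-Y(z))/\ell}\phi(z)\}\,dz.$$

Both functions in the minimum are log-concave in $(z,t)$, and so is their minimum. Apply Prékopa's theorem. □

**Proof of Theorem 3.** Apply Lemma 2 with $Y=T$ and $\ell=1$, and let $X=T-\xi$. Then

$$f(0)=E[e^{-T};\,T>0]=p\,e^{J(x)}.$$

Log-concavity gives $F(t)\le F(0)\exp\{tf(0)/F(0)\}$. Since $EX=-1$,

$$\tfrac12(1+E|X|)=EX_-=\int_{-\infty}^0F(t)\,dt\le\frac{F(0)^2}{f(0)}\le\frac1{f(0)}.\tag{A8}$$

Let $a_j$ be the diagonal entries of $A$. Using $e^z\ge1+z$,

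$$|Ee^{iuX}|^{-4}=(1+u^2)^2\prod_j(1+a_j^2u^2)\exp\left\{\frac{2\beta_j^2u^2}{1+a_j^2u^2}\right\}\ge1+2(1+s^2)u^2 .$$

Now $E|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}Ee^{iuX})u^{-2}du$, and integration by parts gives

$$\int_0^\infty\frac{1-(1+u^2)^{-1/4}}{u^2}\,du=\frac{\sqrt\pi\,\Gamma(3/4)}{4\,\Gamma(5/4)}>0.599 .$$

The same calculation applies to $T$, without the factor $(1+u^2)^2$. Therefore

$$E|X|\ge0.539\sqrt{1+s^2},\qquad E|T|\ge0.539\,s.\tag{A9}$$

Combining (A8) and (A9),

$$p\,e^{J(x)}\le\frac2{1+0.539\sqrt{1+s^2}}.\tag{A10}$$

This gives the left inequality in (6). The right inequality follows from (4) with $\alpha=1$.

By (A10) and (4) with $\alpha=2$,

$$\frac{p\,e^{-J(x)}}{m_2(g)}\le8\sqrt{\pi e}\ \frac{\sqrt{1+s^2}+2^{-1/2}}{1+0.539\sqrt{1+s^2}}\le\frac{8\sqrt{\pi e}}{0.539}<44 .$$

The last inequality in (5) holds because $\phi/g_{\theta_x}\le e^{-J(x)}$ on $\{Q>x\}$. □

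**Proof of Corollary 1.** By Theorem 3, it suffices to prove $m_2(g)-p^2\ge c\,m_2(g)$ for an absolute $c>0$. This is clear if $m_2(g)>2p^2$.

Otherwise, (5) and (6) give $1+s\le352$, and also $m_2(g)\le2e^{-2J(x)}$. Restrict the integral in (A6) to $u\le1/500$ and use (A7). This produces a level $t\ge x$ with

$$J(t)-J(x)\le1/500,\qquad D(g_{\theta_t}\|g)\le C_1,$$

where $C_1$ is absolute.

By (A9) and the Cauchy–Schwarz inequality, $g_{\theta_x}$ gives $\{Q\le x\}$ probability at least $(ET_-)^2/s^2>0.072$. Also $D(g_{\theta_t}\|g_{\theta_x})=J(t)-J(x)-\theta_x(t-x)\le1/500$. By Pinsker's inequality, $g_{\theta_t}$ gives this set probability at least $0.04$.

Let $q$ be its probability under $g$. Reducing the relative entropy to this set and its complement gives $0.04\log(1/q)\le C_1+\log2$, so $q$ is bounded below by an absolute constant. Finally, the Cauchy–Schwarz inequality gives $p^2\le(1-q)\,m_2(g)$. □

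For the limit theorems, let $\omega(u)=e^{-2u}$ for $u>0$ and $\omega(u)=0$ otherwise. Then $m_2(g_{\theta_x})=e^{-2J(x)}E\omega(T)$. Every $g\in\mathcal N$ is proportional to $g_{\theta_x}e^{-R}$ for a quadratic $R(W)$ with $\nabla^2R\succ-I$, and

$$\Xi(R)\equiv\frac{E[\omega(T)e^R]\ Ee^{-R}}{E\omega(T)}=\frac{m_2(g)}{m_2(g_{\theta_x})}.$$

Thus $1/G=\inf_R\Xi(R)$, and $\Xi(0)=1$. The next lemma confines every proposal that is at least as good as the twist.

LEMMA 3. *There is an absolute constant $C$ such that $\Xi(R)\le1$ implies*

$$\operatorname{sd}R\le C,\qquad\nabla^2R\preceq(1+C\|A\|/s)\,I.$$

*Proof.* Add a constant to $R$ so that $Ee^{-R}=1$. Then $ER\ge0$, and (A3) applied to $-R$ gives $\operatorname{sd}R\le1+3ER$. By the coarea formula and (6),

$$\int_0^\infty e^{-2t}S_t(R)\,dt\le E\omega(T)\le\frac4{1+s}.$$

Let $\delta=\min(1,s/6)$. By (A9), $\delta<ET_+\le\sup T$. Some noncritical $t\in(0,\delta)$ satisfies

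$$S_t(R)\le\frac{4e^2}{\delta(1+s)}\le\frac{24e^2}s.$$

Apply Lemma 1 with $\varepsilon\le1$. Since $d\le2s^2$,

$$ER+\Delta(V)\le C_2+|\tau|s/6\tag{A11}$$

with $C_2$ absolute.

Each of $|\nabla T|^2$ and $|W|^2$ has standard deviation at most $\sqrt2$ times its mean. Taking standard deviations in (A4) and using (A3),

$$|\tau|s\le\operatorname{sd}V+\operatorname{sd}R+3\le3\,(ER+\Delta(V))+5 .$$

Together with (A11), this bounds $ER$, $\operatorname{sd}R$ and $|\tau|s$ by absolute constants. The inequality $\nabla^2V\prec I$ reads

$$\nabla^2R\prec I-\tau A+A^2/d+(2\varepsilon/m)I.$$

Since $\|A\|^2/d\le\|A\|/s$, letting $\varepsilon\to0$ completes the proof. □

LEMMA 4. *Let $Y_n$ be nonconstant quadratics in standard normal vectors, with Hessians $\succeq-\ell I$ for a fixed $\ell>0$. Suppose $\sigma_n\to\bar s\in(0,\infty]$ and $Y_n/\sigma_n\Rightarrow X$, where $X$ has a density $f_X$ that is positive and continuous near 0. Then*

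$$2\sigma_nE\omega(Y_n)\to\int_0^\infty2e^{-2u}f_X(u/\bar s)\,du .$$

*Proof.* For finite $\bar s$ this follows from weak convergence. Suppose $\bar s=\infty$, and let $F_n$ and $f_n$ be as in Lemma 2. The concave functions $\log F_n(\sigma_n\,\cdot)$ converge near 0 to the logarithm of the distribution function of $X$, which is differentiable there. Their derivatives therefore converge locally uniformly (Rockafellar 1970, Theorem 25.7).

It follows that $\sigma_nf_n(u)\to f_X(0)$ for each fixed $u$. For $u\ge0$, log-concavity gives $\sigma_nf_n(u)\le\sigma_nf_n(0)/F_n(0)$, which is bounded. Conditioning on $Y_n$ verifies the identity

$$E\omega(Y_n)=\ell f_n(0)+(1-2\ell)\int_0^\infty e^{-2u}f_n(u)\,du .$$

Dominated convergence now gives $2\sigma_nE\omega(Y_n)\to f_X(0)$. □

**Proof of Theorem 4.** Call a sequence of quadratics $R$ *regular* if $\operatorname{sd}R=O(1)$ and $\limsup\|\nabla^2R\|<1$.

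*Step 1: evaluation along regular sequences.* The density $h\propto e^R\phi$ is $N(\nu,\Sigma)$ with $\Sigma=(I-\nabla^2R)^{-1}$. Regularity implies that $|\nu|$ and the Frobenius norm $\|\Sigma-I\|_F$ are bounded.

Under $h$, the variable $T$ is a quadratic in a standard normal vector, with Hessian $\Sigma^{1/2}A\Sigma^{1/2}$. This Hessian is bounded below by $-\|\Sigma\|I$ and has norm $o(s)$. Also,

$$E_hT=\beta^\top\nu+\tfrac12\nu^\top A\nu+\tfrac12\operatorname{tr}A(\Sigma-I)=O(s),$$

$$\operatorname{Var}_hT=(\beta+A\nu)^\top\Sigma(\beta+A\nu)+\tfrac12\operatorname{tr}(A\Sigma)^2=\beta^\top\Sigma\beta+\tfrac12\operatorname{tr}A^2+o(s^2).$$

The last step uses $|\operatorname{tr}A^2(\Sigma-I)|\le\|A\|\,\|A\|_F\|\Sigma-I\|_F$ and $|\operatorname{tr}(A(\Sigma-I))^2|\le\|A\|^2\|\Sigma-I\|_F^2$.

Pass to a subsequence along which $E_hT/s\to\mu$, $\operatorname{Var}_hT/s^2\to v$, and $\|\nabla^2R\|\to\bar r<1$. The eigenvalues of $\Sigma$ lie asymptotically between $1/(1+\bar r)$ and $1/(1-\bar r)$, so $v=v_r$ for some $|r|\le\bar r$. Since the Hessian has norm $o(s)$, expanding (1) shows that for each fixed $\tau$,

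$$E_he^{\tau T/s}\to e^{\tau\mu+\tau^2v/2},\qquad Ee^{\tau T/s}\to e^{\tau^2/2}.\tag{A12}$$

Lemma 4, applied under $h$ and under $\phi$, gives

$$\frac{\Xi(R)}{Ee^R\,Ee^{-R}}\to\frac{\kappa(\mu,v_r)}{\kappa(0,1)}.\tag{A13}$$

*Step 2: the lower bound along regular sequences.* Let $U_1,U_2$ be quadratics with $I-\nabla^2U_1=K-M\succ0$ and $I-\nabla^2U_2=K+M\succ0$. The formula for the Hellinger affinity of two normal densities gives

$$Ee^{U_1}\,Ee^{U_2}\ge\big(Ee^{(U_1+U_2)/2}\big)^2\prod_i(1-r_i^2)^{-1/2},\tag{A14}$$

where the $r_i$ are the eigenvalues of $K^{-1/2}MK^{-1/2}$. Equality holds if the densities proportional to $e^{U_1}\phi$ and $e^{U_2}\phi$ have the same mean.

Take $U_1=R+\tau T/s$ and $U_2=-R$. Then $\|K-I\|\to0$ and $\|M-\nabla^2R\|\to0$, so $\max_i|r_i|\to\bar r\ge|r|$. By (A12),

$$\liminf Ee^R\,Ee^{-R}\ge(1-r^2)^{-1/2}\exp\{\tau^2/4-\tau\mu-\tau^2v_r/2\}.$$

At $\tau=-2\mu/(2v_r-1)$ the exponent is $\mu^2/(2v_r-1)$. With (A13), this shows that every regular sequence satisfies

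$$\liminf\Xi(R)\ge\inf H/H(0,0).\tag{A15}$$

*Step 3: general sequences.* Suppose only that $\Xi(R)\le1$, and fix $\varepsilon\in(0,1)$. By Lemma 3 and $\nabla^2R\succ-I$, the sequence $(1-\varepsilon)R$ is regular. Hölder's inequality gives $\Xi((1-\varepsilon)R)\le\Xi(R)^{1-\varepsilon}$. Letting $\varepsilon\to0$ extends (A15) to $R$.

*Step 4: attainment.* Fix $(r,\mu)$ and set $\tau=-2\mu/(2v_r-1)$. Let $\nu_0$ be the mean of the density $h_0\propto e^{\tau T/(2s)}\phi$, and let $\hat\beta=\beta/|\beta|$ (any unit vector if $\beta=0$). Put

$$R=\tfrac r2\big(\hat\beta^\top(W-\nu_0)\big)^2-\frac{\tau T}{2s}.$$

This sequence is regular and has $v=v_r$. Both densities in (A14) have mean $\nu_0$, so equality holds there. Moreover $M=r\hat\beta\hat\beta^\top$, so the product in (A14) tends to $(1-r^2)^{-1/2}$.

It remains to identify any subsequential limit $\mu'$ of $E_hT/s$. Under the density proportional to $e^{U_1}\phi$, the mean of $T/s$ tends to $\mu'+\tau v_r$, by (A12) and convexity of cumulant generating functions. That density has the same mean as $h_0$, and the two covariances differ by a bounded matrix of rank one. Since $\|A\|=o(s)$, the limit equals the corresponding limit under $h_0$, which is $\tau/2$. Hence $\mu'=\mu$, and $\Xi(R)\to H(r,\mu)/H(0,0)$. This proves the first assertion.

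If $\bar s=\infty$, then $\kappa(\mu,v)=(2\pi v)^{-1/2}e^{-\mu^2/(2v)}$, so $\mu=0$ is optimal. The square of the limiting gain is

$$\sup_{|r|<1}(1-r^2)v_r=\sup_{|r|<1}\{1+wr-(1-w)r^2\}.$$

The supremum is attained at $r=w/(2(1-w))$ if $w<\frac23$, and is approached as $r\uparrow1$ otherwise. This gives (8). □

**Proof of Theorem 5.** Let $\delta=1-2\theta_x\lambda_1$, which tends to 0. We write $\asymp$ for equality of orders.

In case (a), (1) and (2) give $x\asymp\delta^{-2}$, $|\beta|\asymp\delta^{-3/2}$ and $\|A\|\asymp\delta^{-1}$. Thus $s\asymp x^{3/4}$, and (7) holds with $w=1$ and $\bar s=\infty$. Apply Theorems 3 and 4.

In case (b), $x\asymp s\asymp\delta^{-1}$, and Theorem 3 gives the stated order. Let $n$ be the multiplicity of $\lambda_1$, and split $W=(W^{(1)},W^{(2)})$ with $W^{(1)}\in\mathbb R^n$. Then

$$T=\tfrac a2\big(|W^{(1)}|^2-n\big)+Y(W^{(2)}),$$

where $a\to\infty$ and the coefficients of the quadratic $Y$ converge.

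Take any sequence with $\Xi(R)\le1$, normalized so that $ER=0$. The dimension is fixed, so by Lemma 3 we may pass to a subsequence along which $R\to R_\infty$. Let $f$ be the $\chi^2_n$ density, and let $U$ be uniform on the unit sphere of $\mathbb R^n$, independent of $W^{(2)}$. With $\zeta=n+2(u-Y)/a$,

$$a\,E[\omega(T)e^R]=E\int_0^\infty2e^{-2u}f(\zeta)\,e^{R(\sqrt\zeta\,U,\,W^{(2)})}\,du,$$

where the integrand is zero for $\zeta\le0$. By Fatou's lemma, the lower limit is at least $f(n)\,Ee^{R_\infty(\sqrt n\,U,\,W^{(2)})}$.

The vector $(\sqrt n\,U,W^{(2)})$ has mean 0 and covariance $I$, so $R_\infty$ has mean zero under its law. By Jensen's inequality, the lower limit is at least $f(n)$. Lemma 4 with $\sigma_n=a/2$ gives $aE\omega(T)\to f(n)$, and $Ee^{-R}\ge1$. Hence $\liminf\Xi(R)\ge1$, and $G\to1$. □

**Proof of Theorem 6.** Let $\sigma^2=\psi''(0)$. By (1), the functions $\psi(\tau/\sigma)-\tau\psi'(0)/\sigma$ converge locally uniformly to $\tau^2/2$, together with their first two derivatives. Hence $\theta_x\sigma\to y$, $J(x)\to y^2/2$ and $s_x\to y$. Also $\|A\|\to0$, and so $w_x\to w$.

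Theorem 4 and Lemma 4 now give

$$\inf_{g\in\mathcal N}m_2(g)\to\frac{e^{-y^2}}{2y}\,\inf H.$$

For $\bar s=y$,

$$\frac{\kappa(\mu,v)}{2y}=e^{-2y\mu+2y^2v}\,\bar\Phi\!\left(\frac{2yv-\mu}{\sqrt v}\right).$$

Substituting $\mu=(2v_r-1)(y-\eta)$ yields (9). □
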